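# A log\* Limit on Frequency Estimation from Asymptotically Stationary Time Series Data Containing Missing Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral algorithms for time series start from estimates of word probabilities. When values are missing, and missingness depends on earlier observations in an unknown way, counting no longer provides these estimates. Liu (2018) proposed that they can be recovered for every ergodic, asymptotically stationary process, with no lower bound on the probability of observing a value. Here we determine exactly which lower bound is needed. Suppose that the value at time $t$ is observed with probability at least $\epsilon_t$, where $\epsilon_t$ is nonincreasing. Words of length $k$ can be estimated consistently if and only if $\epsilon_t^k$ has a divergent sum along the tower $t=1,2,4,16,65536,\dots$. For a constant bound $\epsilon$, the minimax squared error for the mean of a binary process is of order $1/(1+\epsilon\log^*n)$, on a class where a known mechanism permits error $O(1/(\epsilon n))$. This lower bound holds for hidden Markov models, even when every value is observed with probability at least $0.99$.

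## 1 Introduction

Spectral methods learn Observable Operator Models (OOMs; Jaeger, 2000) by estimating the probabilities of short words and applying linear algebra to the estimates. With complete data, the ergodic theorem justifies the first step. Real records have gaps, however, and whether a measurement is taken often depends on what was measured before.

Thon (2017, Chapter 7) gave a spectral algorithm for such data. Its consistency was established for stationary, strictly uncertain missingness that is independent of the underlying process. Liu (2018) considered values that are *always missing sequentially at random* (AMSAR), which allows arbitrary dependence on the observed past. Proposition 3.7 of that paper states that a counting estimator is consistent for every ergodic, asymptotically stationary process under every AMSAR mechanism. This statement needs correction (Remark 3.3), and it raises the question of how much of it any estimator can achieve.

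The closest lower bound that we know is due to Robins and Ritov (1997). For independent observations with continuous covariates, they showed that unknown observation probabilities can destroy uniform consistency. We borrow their device of tying the outcomes and the mechanism to a common random table. Our setting has no external covariates, and stationarity forces the entries of any finite table to recur, so that an estimator may learn them. Related lower bounds concern forecasting and coding with complete data (Ryabko, 1988; Shields, 1993; Györfi et al., 1998). Others concern off-policy evaluation in partially observed systems, with polynomial rates (Hu and Wager, 2021) or exponential dependence on a horizon (Jajoo, 2026; Luo et al., 2026).

Here we prove two lower bounds and give one estimator that matches both.

1. Under a floor $\epsilon_t$ on the observation probability, words of length $k$ are consistently estimable exactly when $\sum_j\epsilon_{n_j}^k=\infty$, where $n_j$ is a tower of $j$ twos (Theorem 4.6). For $\epsilon_t=(1+\log^*t)^{-\gamma}$, these are the words of length at most $1/\gamma$. A floor decaying like $1/\log\log\log t$ does not suffice even for single letters.
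2. Under a constant floor $\epsilon$ bounded away from $1$, the minimax squared error for the mean is of order $1/(1+\epsilon\log^*n)$ (Theorem 4.9). A small error $\alpha$ thus requires a sample whose length is a tower of height $\Theta(1/(\epsilon\alpha^2))$.

### 1.1 Notation

Let $\Sigma$ be an alphabet with $s\ge2$ letters, and let $\emptyset$ denote a missing value. We write $x_{a:b}=x_a\cdots x_b$ and $[m]=\{1,\dots,m\}$. Put
$$n_0=1,\qquad n_{j+1}=2^{n_j},\qquad \log^*n=\max\{j:n_j\le n\}.$$
Entropy and the Kullback–Leibler divergence $D(\cdot\|\cdot)$ use natural logarithms.

Vectors of signs are multiplied coordinatewise, and $\mathbf 1$ is the all-ones vector. For $y\in\{\pm1\}^m$ and $A\subseteq[m]$, let $y_A$ be the restriction of $y$ to $A$ and let $\chi_A(y)=\prod_{t\in A}y(t)$. For odd $m$, $\operatorname{maj}(y)$ is the sign of $\sum_t y(t)$.

## 2 Background

Let $\mu$ be the law of a process $X=(X_t)_{t\ge1}$ on $\Sigma$, and let $T$ be the left shift. As in Liu (2018), $\mu$ is *asymptotically stationary* if there is a measure $\bar\mu$ with $\mu(T^{-a}\mathcal A)\to\bar\mu(\mathcal A)$ for every measurable $\mathcal A$. It is *ergodic* if invariant events have probability $0$ or $1$. The measure $\bar\mu$ is stationary and agrees with $\mu$ on invariant events, so it is ergodic when $\mu$ is. For $u\in\Sigma^k$ we write $\bar\mu(u)=\bar\mu(X_{1:k}=u)$. These numbers fill the Hankel matrices of spectral learning.

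We use two standard constructions. A shift-equivariant function of an i.i.d. sequence is stationary and ergodic. Given a stationary ergodic sequence of words of a common length $\ell$, we may concatenate them and delete an independent, uniform number of initial letters from $\{0,\dots,\ell-1\}$. We call this number the *offset*. The resulting process is again stationary and ergodic.

Every finite-state hidden Markov model is a finite-dimensional OOM (Jaeger, 2000).

## 3 Frequency Estimation from Data Containing Missing Values

### 3.1 Missingness with a Floor

We formalize AMSAR according to its verbal description in Liu (2018).

**Definition 3.1** (AMSAR mechanism). A *mechanism* is a function $\pi:(\Sigma\cup\{\emptyset\})^*\to[0,1]$. It produces a *record* $O$ as follows. Given all of $X$ and $O_{1:t-1}$, we have $O_t=X_t$ with probability $\pi(O_{1:t-1})$, and $O_t=\emptyset$ otherwise. A nonincreasing sequence $\epsilon_t\in(0,1]$ is a *floor* for $\pi$ if $\pi(o_{1:t-1})\ge\epsilon_t$ for all $t$ and $o$.

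For a finite record $o$, let $[o]$ be the set of sequences that agree with $o$ wherever it is not missing. Part (a) below is the ignorability principle of Rubin (1976).

**Lemma 3.2.**

(a) The conditional law of $X$ given $O_{1:t}=o$ is $\mu(\cdot\mid[o])$.

(b) Choosing a mechanism at random, independently of $X$, from mechanisms with a common floor is equivalent to using a single mechanism with that floor.

*Proof.* We have $\mathbb P(X\in\mathcal A,O_{1:t}=o)=\mu(\mathcal A\cap[o])\,\Pi(o)$, where $\Pi(o)$ is the product of the factors $\pi$ or $1-\pi$ along $o$. This gives (a). For a random mechanism $\pi_\omega$, the same formula holds with $\mathbb E\Pi_\omega(o)$. That is the product belonging to the mechanism $\pi(o)=\mathbb E[\Pi_\omega(o)\pi_\omega(o)]/\mathbb E\Pi_\omega(o)$, which is a weighted average of the $\pi_\omega(o)$. ∎

Here and below, we set $\pi=1$ on records that cannot occur.

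**Remark 3.3.** For $u\in\Sigma^k$, the estimator in Liu (2018, Proposition 3.7) is the relative frequency of $u$ in the record. If fair coin flips are erased independently with probability $1/2$, it converges to $2^{-k}\bar\mu(u)$. The proposition therefore fails as stated. Some restriction on the mechanism is also necessary, since AMSAR allows every value to be missing.

### 3.2 A Frequency Estimator

For $j\ge2$, cut each word of length $n_j$ into pieces of length $n_{j-2}$. The *type* of the word is the empirical distribution of its pieces. Let $R_j$ be the law that chooses a type uniformly and then chooses a word uniformly from that type.

> **Algorithm 1.** Frequency estimation under an unknown mechanism.
>
> **INPUT:** A record $O_{1:n}$ and a word $u\in\Sigma^k$.
>
> **PARAMETER:** A floor $(\epsilon_t)$.
>
> 1. For each $j\ge2$ with $2k\le n_j\le n$, compute
> $$\hat g_j=\frac1{n_j-k+1}\sum_{t=0}^{n_j-k}R_j\big(X_{t+1:t+k}=u\mid[O_{1:t}]\big).$$
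> 2. Give $\hat g_j$ the weight $w_j=\epsilon_{n_j}^k$.
>
> **OUTPUT:** $\hat f_n(u)=\sum_jw_j\hat g_j\big/\sum_jw_j$, or $0$ if there is no such $j$.

The law $R_j$ is a classical universal code (Davisson, 1973), and prediction from universal codes goes back to Ryabko (1988). The telescoping of entropy across distant scales in the next lemma is in the spirit of the entropy decrement argument of Tao (2016).

### 3.3 Theoretical Analysis of Algorithm 1

For a law $\mu$, let $D_j$ be the divergence of its marginal on $\Sigma^{n_j}$ from $R_j$.

**Lemma 3.4.** Let $\bar\mu$ be stationary. Let $\mu_a$ be the law of $a\ge0$ independent uniform letters followed by an independent sample from $\bar\mu$. For $\mu=\mu_a$ we have $\sum_{j\ge2}D_j/n_j<\infty$. For $a=0$, the sum is bounded by a constant depending only on $s$.

*Proof.* Every $D_j$ is finite, so we may suppose that $l=n_{j-2}\ge a$. Put $n=n_j$. There are at most $(n+1)^{s^l}$ types, and a product law is constant on each type. Hence, for every law $q$ on $\Sigma^l$,
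$$R_j(x)\ge(n+1)^{-s^l}\prod_{\text{pieces }v\text{ of }x}q(v).$$
Take $q(v)=(1-1/n)\bar\mu(v)+s^{-l}/n$. Let $h_j\in[0,\ln s]$ be the entropy per letter of $n_j$ consecutive letters under $\bar\mu$.

The first piece satisfies $-\ln q\le\ln n+l\ln s$. Each later piece satisfies $\mathbb E[-\ln q]\le lh_{j-2}+2/n$. The entropy of $X_{1:n}$ under $\mu_a$ is at least $nh_j$. Therefore
$$\frac{D_j}{n}\le h_{j-2}-h_j+\frac{s^l\ln(n+1)+\ln n+l\ln s+2}{n}.$$
The entropy differences telescope. The last term is summable because $n=2^{2^l}$. ∎

Let $g_j$ be the relative frequency of $u$ among the windows of the complete sequence $X_{1:n_j}$.

**Proposition 3.5.** For every law $\mu$, every mechanism with floor $(\epsilon_t)$, and every $j\ge2$ with $n_j\ge2k$,
$$w_j\,\mathbb E(\hat g_j-g_j)^2\le 3k(D_j+8)/n_j.$$

*Proof.* Write $n=n_j$, $n'=n-k+1$ and $\epsilon=\epsilon_n$. Let $p_t$ and $\hat p_t$ be the probabilities of $X_{t+1:t+k}=u$ under $\mu(\cdot\mid[O_{1:t}])$ and $R_j(\cdot\mid[O_{1:t}])$. For a record $o$ of length $t$, let $\kappa(o)$ be the divergence between the laws of $X_{t+1}$ under $\mu(\cdot\mid[o])$ and $R_j(\cdot\mid[o])$.

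Apply the same mechanism to $\mu$ and to $R_j$. The data processing inequality, the chain rule and Lemma 3.2(a) give
$$\sum_{t=0}^{n-1}d_t\le D_j,\qquad d_t:=\mathbb E[\pi(O_{1:t})\kappa(O_{1:t})].$$
Keeping only those continuations of $O_{1:t}$ that contain no missing value, we get
$$\sum_{i=0}^{k-1}d_{t+i}\ge\epsilon^k\,\mathbb E\sum_{i=0}^{k-1}\sum_{v\in\Sigma^i}\mu(X_{t+1:t+i}=v\mid[O_{1:t}])\,\kappa(O_{1:t}v).$$
The double sum is the divergence between the two conditional laws of $X_{t+1:t+k}$. By Pinsker's inequality it is at least $2(p_t-\hat p_t)^2$. Summing over $t$ and using Jensen's inequality, the average of $\hat p_t-p_t$ has second moment at most $kD_j/(2n'\epsilon^k)$.

To compare $p_t$ with the complete data, put $\iota_t=1\{X_{t+1:t+k}=u\}$ and
$$\xi_t=\frac{1\{O_{t+1:t+k}=u\}}{\prod_{i=0}^{k-1}\pi(O_{1:t}u_{1:i})}.$$
Then $\mathbb E[\xi_t\mid X,O_{1:t}]=\iota_t$, $\mathbb E[\xi_t\mid O_{1:t}]=p_t$, and $\mathbb E\xi_t^2\le\epsilon^{-k}$. In each of the sequences $\xi_t-p_t$ and $\xi_t-\iota_t$, terms at distance at least $k$ are orthogonal. Each of their averages thus has second moment at most $2k/(n'\epsilon^k)$. Combining the three bounds and using $n'\ge n/2$ proves the claim. ∎

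**Corollary 3.6.** Suppose that $\sum_j\epsilon_{n_j}^k=\infty$. Then $\hat f_n(u)\to\bar\mu(u)$ almost surely, for every ergodic, asymptotically stationary $\mu$ and every mechanism with floor $(\epsilon_t)$.

*Proof.* First let $X$ have the law $\mu_a$ built from $\bar\mu$. By Lemma 3.4 and Proposition 3.5, $\sum_jw_j(\hat g_j-g_j)^2$ is finite almost surely. Since $\sum_jw_j=\infty$, Jensen's inequality shows that the weighted average of $\hat g_j-g_j$ tends to zero. Birkhoff's theorem gives $g_j\to\bar\mu(u)$, so the claim holds for $\mu_a$.

Let $\mathcal B$ be the set of sequences $x$ for which convergence fails with positive probability given $X=x$. We have shown that $\mu_a(\mathcal B)=0$ for all $a$. Hence $\mathcal B'=\bigcup_{v\in\Sigma^*}\{x:vx\in\mathcal B\}$ is $\bar\mu$-null. Since $\mathcal B\subseteq T^{-a}\mathcal B'$ for every $a$, we obtain $\mu(\mathcal B)\le\lim_a\mu(T^{-a}\mathcal B')=0$. ∎

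## 4 Lower Bounds

We work with two letters of $\Sigma$, called $+1$ and $-1$.

### 4.1 Masking Schemes

A mechanism can bias the record if it predicts the process better than the estimator does. A random table built into the process provides this advantage, but only until its entries begin to recur. After that, the estimator could learn the table and correct the earlier data. We therefore use a sequence of tables. Each must produce the bias and also conceal all the preceding tables. The following definition isolates this requirement for a single block.

**Definition 4.1** (Masking scheme). A *masking scheme* with $J\le\infty$ levels and floors $e_1,e_2,\dots$ consists of:

- independent finite-valued variables $Z_j$, one for each level, and a conditional law for a block $B\in\{\pm1\}^L$ given $Z=(Z_j)$;
- a *decoy law* $\nu$ on $\{\pm1\}^L$ with $\mathbb P(B=x)\le2\nu(x)$ for all $x$;
- for each $j$, mechanisms $\pi_j[z_{1:j}]$ and $\sigma_j$ that act on one block and have constant floor $e_j$.

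We require the following for every $j$.

**(M)** Given $Z_{1:j-1}$, the record of $B$ under $\pi_j[Z_{1:j}]$ has the law of the record of a $\nu$-distributed block under $\sigma_j$.

We now turn a masking scheme into processes. Fix $a\ge2$ and put
$$N_0=8n_a,\qquad N_j=2^{N_{j-1}/4}.$$
By induction, $N_j\ge8n_{a+j}$.

Let $(C_b)_{b\in\mathbb Z}$ be independent fair signs. A *key* $K$ consists of tables $K_j$ indexed by $\{\pm1\}^{N_{j-1}}$. We draw all entries independently, giving those of $K_j$ the law of $Z_j$. Set
$$Z_{j,b}=K_j(C_{b-N_{j-1}+1},\dots,C_b),$$
and call the argument the *level-$j$ address* of $b$. Given $K$ and $C$, generate blocks $B_b$ independently from $(Z_{j,b})_j$. *Frame* $b$ consists of $C_b$ followed by $B_b$. For each fixed $K$, the frames are a shift-equivariant function of an i.i.d. sequence, so they are stationary and ergodic.

Record the frames $b\ge1$ as follows. Every $C_b$ is recorded, as are the first $N_0$ blocks. For $N_{j-1}<b\le N_j$, apply $\pi_j[Z_{1,b},\dots,Z_{j,b}]$ to $B_b$. For fixed $K$ this rule is AMSAR, because the required addresses involve only $C_2,\dots,C_b$. Let $\mathbb P_K$ be the law of the record.

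In the *decoy experiment*, the blocks are i.i.d. with law $\nu$ and independent of $C$, and $\sigma_j$ replaces $\pi_j$. Let $\mathbb Q$ be the law of its record. If $J$ is finite, both experiments record everything after frame $N_J$.

**Lemma 4.2.** For every event $\mathcal A$ determined by the record of the first $N_J$ frames (all frames if $J=\infty$),
$$\mathbb E_K\,\mathbb P_K(\mathcal A)\le2^{N_0}\,\mathbb Q(\mathcal A)+\tfrac14.$$

*Proof.* Let $\mathcal G$ be the event that, for every $j$, the level-$j$ addresses of frames $1,\dots,N_j$ are distinct. Two windows of $w$ fair signs at different positions agree with probability $2^{-w}$, even if they overlap. Thus
$$\mathbb P(\mathcal G^c)\le\sum_jN_j^2\,2^{-N_{j-1}}=\sum_j2^{-N_{j-1}/2}<\tfrac14.$$

Fix $C\in\mathcal G$ and leave $K$ random. If $N_{j-1}<b\le N_j$, then the entries $(Z_{l,b})_{l\ge j}$ have not been used in frames $1,\dots,b-1$. They have the law of $(Z_l)_{l\ge j}$, independently of $(Z_{l,b})_{l<j}$ and the earlier record taken together. By (M), the record of block $b$ has the same conditional law, given the earlier record, as in the decoy experiment.

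For $b\le N_0$ all entries are unused, so the first $N_0$ blocks are independent copies of $B$. Each contributes a likelihood ratio of at most $2$. Given $C\in\mathcal G$, the law of the record is therefore at most $2^{N_0}$ times its law in the decoy experiment. Integrating over $C$ finishes the proof. ∎

### 4.2 Theoretical Analysis of Decaying Floors

**Proposition 4.3.** Let $e_j\in(0,1]$ satisfy $\sum_je_j^k<\infty$. Let $Z_j$ be independent signs with
$$\mathbb P(Z_j=-1)=\delta_j:=e_j^k/(1+e_j^k).$$
Let $B\in\{\pm1\}^k$ be uniform subject to $\chi_{[k]}(B)=\prod_jZ_j$. These variables belong to a masking scheme with floors $e_j$ and uniform decoy law.

*Proof.* Almost surely only finitely many $Z_j$ equal $-1$; otherwise we define the product to be $1$. Clearly $\mathbb P(B=x)\le2\cdot2^{-k}$.

If $Z_j=-1$, let $\pi_j$ record the whole block. If $Z_j=1$, let it record each position independently with probability $e_j$. Let $S$ be the set of recorded positions. The pair $(Z_j,S)$ is independent of the other $Z_l$, and
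$$\mathbb P(Z_j=-1,S=[k])=\delta_j=(1-\delta_j)e_j^k=\mathbb P(Z_j=1,S=[k]).$$
Given $Z_{1:j-1}$ and $S=[k]$, the parity of $B$ is therefore fair, and $B$ is uniform. If $S\ne[k]$, then $B_S$ is uniform whatever the parity.

Let $\sigma_j$ use the same rule with a private copy of $Z_j$. It is a mechanism with floor $e_j$ by Lemma 3.2(b), and (M) holds. ∎

We consider estimation under the following assumptions.

**Assumption 4.4.** The underlying process is ergodic and asymptotically stationary.

**Assumption 4.5.** The mechanism is AMSAR with a known floor $(\epsilon_t)$ and is otherwise unknown.

**Theorem 4.6.** For every $k\ge1$, the following are equivalent.

(i) $\sum_j\epsilon_{n_j}^k=\infty$.

(ii) Some estimator of $(\bar\mu(u))_{u\in\Sigma^k}$ from $O_{1:n}$ is almost surely consistent whenever Assumptions 4.4 and 4.5 hold.

(iii) Some such estimator is consistent in probability for all stationary ergodic processes under Assumption 4.5.

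*Proof.* Corollary 3.6 shows that (i) implies (ii), and (ii) implies (iii). Suppose that (iii) holds and (i) fails. Then there is a consistent estimator $\hat\theta_n$ of $\theta=\mathbb E[X_1\cdots X_k]$ for stationary ergodic sign processes.

Choose $a\ge2$ so large that $e_j:=\epsilon_{n_{a+j-1}}$ satisfies $\sum_{j\ge1}e_j^k\le1/8$. Apply Section 4.1 to the scheme of Proposition 4.3. Level $j$ is used only at times exceeding $N_{j-1}\ge n_{a+j-1}$, so all the resulting mechanisms have floor $(\epsilon_t)$.

The decoy process consists of independent fair signs and has $\theta=0$. For $\mathcal A_n=\{\hat\theta_n>1/(4k+4)\}$ we therefore have $\mathbb Q(\mathcal A_n)\to0$. By Lemma 4.2,
$$\limsup_n\mathbb E_K\,\mathbb P_K(\mathcal A_n)\le\tfrac14.\tag{1}$$

For fixed $K$, concatenate the frames with a random offset. This gives a stationary ergodic process. A window of length $k$ that is not a whole block has expected product zero. Indeed, for $k\ge2$ it contains a nonempty proper part of a block, and for $k=1$ it is some $C_b$. Hence
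$$\theta(K)\ge\frac{1-2q(K)}{k+1},\qquad q(K):=\mathbb P(Z_{j,1}=-1\text{ for some }j\mid K).$$
Since $\mathbb E\,q(K)\le1/8$, a set of keys of probability at least $1/2$ has $q(K)\le1/4$. These keys have $\theta(K)\ge1/(2k+2)$.

Apply to this stationary process the mechanism of Section 4.1, acting as though the offset were zero. It depends only on the record, so it satisfies Assumption 4.5. With probability $1/(k+1)$ the offset is zero, and then the record has law $\mathbb P_K$. Consistency therefore forces $\mathbb P_K(\mathcal A_n)\to1$ for each of the keys above. Fatou's lemma gives $\liminf_n\mathbb E_K\mathbb P_K(\mathcal A_n)\ge1/2$, contradicting (1). ∎

### 4.3 Theoretical Analysis of Constant Floors

A constant floor permits consistency, so we now ask for the rate. This requires a scheme that sustains a small bias through many levels. One majority bit gives an advantage of order $m^{-1/2}$ in guessing each of $m$ signs, as in the classical random access codes of Ambainis et al. (2008). We store order $m$ such hints in a header, using the coset coding of Ozarow and Wyner (1984). Each hint will serve for order $1/\epsilon$ levels. Rare sign changes will cancel exactly what the header reveals about the other hints.

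**Proposition 4.7.** Let $0<\epsilon\le\epsilon_0<1$, $M=\lceil1/(16\epsilon)\rceil$ and $I\ge2$. There is a masking scheme with $J=IM$ levels and all floors equal to $\epsilon$ that has the following properties. Its block consists of a *header* $H$ followed by a *body* $Y$, each of length $m$, where $64I\le m\le c(\epsilon_0)I$.

(a) Given $Z$, the coordinates of the block are pairwise independent fair signs.

(b) Under $\nu$, the product of any two distinct coordinates has mean zero. Header coordinates have mean zero. Body coordinates have a common mean $\eta$, where
$$\frac{1-\epsilon_0}{16\sqrt m}\le\eta\le\frac1{2\sqrt m}.$$

*Proof.* **Step 1: parameters.** If $\epsilon<1/16$, put
$$\delta=\rho=4\epsilon,\qquad\beta=\tfrac14,\qquad\beta_r=\beta(1-2\delta)^{-(M-r)}\quad(r\in[M]).$$
Then $\beta_r\le1/2$, because $(1-2\delta)^{M-1}\ge1-8\epsilon(M-1)\ge1/2$. If $\epsilon\ge1/16$, then $M=1$, and we put
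$$\delta=\tfrac12,\qquad\rho=\frac{1+\epsilon}2,\qquad\beta_1=\beta=\frac{1-\epsilon}{1+\epsilon}.$$
Write $p(-1)=\delta$ and $p(1)=1-\delta$. In both cases $M\le1/\epsilon$, $\rho\ge\epsilon$, $\beta\ge(1-\epsilon_0)/4$, and
$$\epsilon\le\frac{\rho(1+\beta_rw)}{2p(d)}\le1\qquad(w,d\in\{\pm1\}).\tag{2}$$
Let $m$ be the least odd integer with $m\ge64I$ and $8^I\epsilon_0^{m/8-1}\le1/4$.

**Step 2: the header code.** For sets $A_1,\dots,A_I\subseteq[m]$ and $\mathcal I\subseteq[I]$, let $A_{\mathcal I}$ be the symmetric difference of the $A_l$ with $l\in\mathcal I$. Choose the sets so that, for every $i$ and every nonempty $\mathcal I\ne\{i\}$,
$$|A_i|\ge m/8,\qquad|A_{\mathcal I}\setminus A_i|\ge m/8.\tag{3}$$
For independent uniform sets, these sizes are binomial with means $m/2$ and $m/4$. By Hoeffding's inequality, (3) fails with probability at most $I2^Ie^{-m/32}<1$. So such sets exist.

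By (3), the parities $\chi_{A_l}$ can be prescribed independently. If $H$ is uniform subject to prescribed values of these parities, then
$$\mathbb E\,\chi_A(H)=0\quad\text{unless }A=A_{\mathcal I}\text{ for some }\mathcal I.\tag{4}$$

Call $S\subseteq[m]$ *$i$-leaky* if it contains $A_{\mathcal I}$ for some nonempty $\mathcal I\ne\{i\}$. Let $\lambda_i$ be the law of a random set that contains $A_i$ and includes each other position independently with probability $\epsilon$. By (3),
$$0<q_i:=\lambda_i(i\text{-leaky})\le2^I\epsilon^{m/8}.$$

**Step 3: the block.** Identify the levels $j\in[J]$ with the pairs $(i,r)\in[I]\times[M]$ in lexicographic order. Let $Z_j=(\Delta_j,F_j)$, with independent components defined as follows.

- The vector $\Delta_j\in\{\pm1\}^m$ has i.i.d. coordinates with law $p$.
- The vector $F_j\in\{\pm1\}^I$ has probability proportional to $1$ at $\mathbf 1$, and proportional to $q_i$ at every other point.

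The variable $Z_1$ also contains an independent uniform $F_0\in\{\pm1\}^I$. By the choice of $m$,
$$\sum_{j=1}^J\mathbb P(F_j\ne\mathbf 1)\le I\epsilon^{-1}4^I\epsilon^{m/8}\le\tfrac14.\tag{5}$$

Let $Y$ be uniform and independent of $Z$, and put $P_i=\prod_{r=1}^M\Delta_{(i,r)}$. Let $H$ be uniform subject to
$$\chi_{A_i}(H)=\Gamma(i):=\operatorname{maj}(P_iY)\prod_{l=0}^JF_l(i)\qquad(i\in[I]).$$
For nonempty $\mathcal I$, the set $A_{\mathcal I}$ has more than two elements, so (4) gives (a). Because of $F_0$, the unconditional law of $(H,Y)$ is uniform.

**Step 4: the decoy.** Let $V$ have the law
$$\mathbb P(V=v)=2^{-m}\big(1+\tfrac12\operatorname{maj}(v)\big).\tag{6}$$
Let $\tilde W$ be an independent vector of i.i.d. signs with mean $\beta$. Under $\nu$, the body is $V\tilde W$, and the header is uniform and independent of the body.

The law (6) is at least half the uniform law, and hence so is $\nu$. This is the domination required in Definition 4.1. Since majority is an odd function, products of two distinct coordinates have mean zero. For uniform $U\in\{\pm1\}^m$,
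$$\eta=\frac{\beta}{2m}\,\mathbb E\Big|\sum_tU(t)\Big|.$$
Khintchine's inequality places the expectation between $\sqrt m/2$ and $\sqrt m$. This gives (b).

**Step 5: the mechanisms.** Fix $j=(i,r)$. The mechanism $\pi_j$ records a set $S$ of header positions. If $F_j=\mathbf 1$, it draws $S$ from $\lambda_i$. Otherwise it draws $S$ from $\lambda_i$ conditioned on being $i$-leaky. Leakiness is preserved when positions are added. So, given any earlier choices, this conditioning cannot lower the probability of including the next position, and the floor is respected.

Let $G'$ be a private independent sign such that
$$G:=G'\prod_{l>j}F_l(i)$$
has mean $1/2$. This is possible because, by (5), the product over $l>j$ has mean at least $1/2$. Since $S\supseteq A_i$, the mechanism can compute
$$\zeta=G'\chi_{A_i}(H)\prod_{l=0}^jF_l(i)=G\operatorname{maj}(P_iY),\qquad W=\zeta\prod_{r'\le r}\Delta_{(i,r')}.$$
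Using independent coins, it records body position $t$ with probability
$$\frac{\rho\,(1+\beta_rW(t))}{2p(\Delta_j(t))}.$$
By (2) and Lemma 3.2(b), this defines a mechanism with floor $\epsilon$.

The mechanism $\sigma_j$ draws $S$ by the same rule, using a private copy of $F_j$. It records each body position independently with probability $\rho$.

**Step 6: the body record.** Put $\Theta=(Z_{1:j-1},F_0,F_j,S,G')$. The vector $U=P_iY$ is uniform and independent of $(Z,S,G')$. Moreover, $\operatorname{maj}(U)$ is a fair sign independent of $\operatorname{maj}(U)U$. Define
$$V=\zeta U=G\operatorname{maj}(U)U.$$
It follows that:

- $V$ has law (6) and is independent of $(Z_{1:j-1},S)$;
- $\zeta$ is fair and independent of $(\Theta,V)$;
- the vectors $\Delta_{(i,r')}$ with $r'\ge r$ are independent of $(\Theta,\zeta,V)$.

Condition on $(\Theta,\zeta,V)$. The body positions then behave independently. For each sign $w$, exactly one value of $\Delta_j(t)$ gives $W(t)=w$. Thus position $t$ is recorded and has $W(t)=w$ with probability $\rho(1+\beta_rw)/2$. Since $Y=VW\prod_{r'>r}\Delta_{(i,r')}$, the definition of $\beta_r$ gives
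$$\mathbb P\big(t\text{ is recorded},\ Y(t)V(t)=w\mid\Theta,\zeta,V\big)=\rho(1+\beta w)/2.$$

The conditional law of the body record therefore depends only on $V$, and it is the same as for the decoy. We conclude that the body record has the decoy law and is independent of $(Z_{1:j-1},S)$. We also conclude that $\zeta$ remains fair given $\Theta$ and the body record.

**Step 7: the header record.** The set $S$ is independent of $Z_{1:j-1}$ and has the same law as under $\sigma_j$. To prove (M), it remains to show that $H_S$ is uniform given $Z_{1:j-1}$, $S$ and the body record.

The body record is a function of $Y$, $G$, the vectors $\Delta_l$ and the coins used on the body. Given $Z$, $Y$, $S$, $G'$ and those coins, $H$ is still uniform subject to the parities $\Gamma$.

Suppose that $S$ is not $i$-leaky. By (4), $H_S$ is uniform subject to the single constraint $\chi_{A_i}(H)=\Gamma(i)$. The sign $\Gamma(i)$ is $\zeta$ times a function of $\Theta$, so it is conditionally fair by Step 6. Hence $H_S$ is uniform.

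Suppose instead that $S$ equals an $i$-leaky set $S_0$. For every $f\ne\mathbf 1$,
$$\mathbb P(F_j=f,S=S_0)=q_i\,\mathbb P(F_j=\mathbf 1)\,\frac{\lambda_i(S_0)}{q_i}=\mathbb P(F_j=\mathbf 1,S=S_0).$$
So $F_j$ is uniform given $S=S_0$. The pair $(F_j,S)$ is independent of the triple consisting of $Z_{1:j-1}$, the body record and $\Gamma F_j$. Thus $\Gamma$ is conditionally uniform, and so is $H$. ∎

To isolate the cost of missingness, we restrict attention to processes whose mean is easy to estimate from complete data.

**Assumption 4.8.** The process takes values in $\{\pm1\}$, is stationary and ergodic, and satisfies $\operatorname{Var}(X_1+\dots+X_N)\le5N$ for all $N$.

Define
$$\mathcal R_n(\epsilon)=\inf_{\hat\theta}\ \sup_{\mu,\pi}\ \mathbb E\big(\hat\theta(O_{1:n})-\mathbb EX_1\big)^2,$$
where $\mu$ satisfies Assumption 4.8 and $\pi$ has constant floor $\epsilon$.

**Theorem 4.9.** For every $\epsilon_0<1$ there is $c_1>0$ such that, for all $n\ge1$ and $0<\epsilon\le\epsilon_0$,
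$$\frac{c_1}{1+\epsilon\log^*n}\le\mathcal R_n(\epsilon)\le\frac{c_2}{1+\epsilon\log^*n}.$$
Here $c_2$ is an absolute constant. The lower bound remains valid when $\mu$ is also required to be a finite-state hidden Markov model.

*Proof.* **Upper bound.** Take $\hat\theta=2\hat f_n(+1)-1$. The weights in Algorithm 1 are all equal. For $n\ge4$, Jensen's inequality gives
$$\mathbb E(\hat\theta-\mathbb EX_1)^2\le\frac1{\log^*n-1}\sum_{j=2}^{\log^*n}\Big(8\,\mathbb E(\hat g_j-g_j)^2+\frac{10}{n_j}\Big).$$
By Lemma 3.4 and Proposition 3.5, the sum is $O(1/\epsilon)$. The squared error also never exceeds $4$. These two bounds give the claim.

**Lower bound.** Apply Section 4.1, with $a=2$ and $N_0=32$, to the scheme of Proposition 4.7 with
$$I=2+\lfloor\log^*n/M\rfloor\le2+16\epsilon\log^*n.$$
Then $J>\log^*n$, so $N_J>n$.

We first make frame boundaries recognizable. Begin each frame with the marker $(+,+,+,-,-,-)$, and replace each of its $2m+1$ random signs $x$ by $(x,+,-)$. The encoded frame has length $6m+9$. Three consecutive plus signs occur only at the start of a frame.

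Concatenate the encoded frames with a random offset. This gives a stationary ergodic law $\mu^K$ for each key, and a stationary ergodic decoy law $\mu^\nu$. Each is a finite-state hidden Markov model. The state consists of the position in the frame, the last $N_{J-1}$ signs $C_b$, and the current block. The mean of every $\mu^K$ is zero. The mean of $\mu^\nu$ is
$$\theta=\frac{m\eta}{6m+9}\ge\frac\eta7.$$

We next check Assumption 4.8. Given the offset, the sum of $N$ consecutive signs has variance at most $N$. This follows from Proposition 4.7(a) for $\mu^K$, and from Proposition 4.7(b) and the independence of frames for $\mu^\nu$.

It remains to bound the variance of the conditional mean. The fixed signs contribute at most $\min(3,N)\le\sqrt{3N}$ to that mean in absolute value. As the offset varies, the number of body positions in the window varies over an interval of length at most $\min(N,m)$. Their contribution thus has standard deviation at most $\eta\min(N,m)/2\le\sqrt N/4$. The total variance is at most
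$$N+(\sqrt3+\tfrac14)^2N\le5N.$$

The mechanisms of Section 4.1 can be run without knowing the offset. They record all fixed signs and the first $32$ frames, and they use no information from frame $1$. The first run of three plus signs that starts after time $1$ locates frame $2$, after which positions can be counted. For each offset, $O_{1:n}$ is the same function of the record of the first $N_J$ frames in both experiments. Lemma 4.2 therefore still holds after averaging over the offset.

Given an estimator, let $\mathcal A=\{\hat\theta<\theta/2\}$. If $\mathbb Q(\mathcal A)\ge2^{-34}$, its risk under the decoy is at least $2^{-36}\theta^2$. Otherwise Lemma 4.2 gives a key with $\mathbb P_K(\mathcal A)\le1/2$, and the risk under $\mu^K$ is at least $\theta^2/8$. Finally,
$$\theta^2\ge\frac{(1-\epsilon_0)^2}{112^2\,m},\qquad m\le c(\epsilon_0)(2+16\epsilon\log^*n).$$
This proves the lower bound. ∎

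**Remark 4.10.** If $\pi$ is known, one can use the estimator of Horvitz and Thompson (1952),
$$\frac1n\sum_{t\le n:\,O_t\ne\emptyset}\frac{O_t}{\pi(O_{1:t-1})}.$$
Given $X$, it has the complete sample mean as its expectation and has variance at most $1/(\epsilon n)$. Under Assumption 4.8 its risk is at most $(5+1/\epsilon)/n$. Ignorance of the mechanism therefore replaces $n$ by $\log^*n$ in this guarantee.

## 5 Conclusion

We determined how far the positivity requirement can be relaxed for frequency estimation under AMSAR missingness. Consistency for words of length $k$ is possible exactly when $\sum_j\epsilon_{n_j}^k$ diverges. Under a constant floor, the optimal worst-case squared error for the mean decreases only as $1/\log^*n$. Both limits apply to every estimator, including those derived from spectral or likelihood-based learning.

The processes used in Theorem 4.6 are not required to have finite OOM dimension, and the dimension in Theorem 4.9 grows with $n$. The theorems therefore leave room for better guarantees when the dimension is bounded. Our constructions also use periodic frames, and mechanisms that have long memory and vary with time. We have not determined the corresponding limits for mixing processes or for mechanisms with bounded memory.
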